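# Near-Optimal Low-Order Surrogates from Partial Dependence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial dependence (PD) functions define a functional decomposition of a machine learning model, and for tree ensembles this decomposition can be computed quickly. To make it readable, one keeps only the components that involve at most $q$ of the $d$ features. For independent features the result is the best approximation of order $q$. We ask how close to this optimum PD functions can get when features are dependent, measuring dependence by the total pairwise coupling $\beta$ per feature. For every $\beta>0$, truncation loses a factor $\Theta(d^{q/2})$ in the worst case. We propose `PeelPD`, which truncates the residual again at orders $q-1,\dots,0$. For $\beta<1$ it loses only a factor independent of $d$. This factor is $1+O(\beta^2)$, which is the best possible order. For ensembles of bounded depth, the required background sample size depends neither on $d$ nor on the number of trees. The threshold is sharp: for every $\beta>1$ there are almost additive models whose PD functions of order at most $q$ all vanish.

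## 1 Introduction

A model with hundreds of features cannot be inspected directly, but a sum of curves and surfaces can. PD functions (Friedman, 2001) are a standard source of such summaries. Hiabu et al. (2023) showed that they identify a functional decomposition from which PD plots and SHAP values can be read off. Liu et al. (2025) gave an algorithm, `FastPD`, that computes this decomposition for trees in time linear in the number of observations.

The full decomposition has too many terms to read. Liu et al. therefore suggest keeping the main effects and pairwise interactions, and reporting the discrepancy to the model. Gevaert and Saeys (2022) use a similar truncation to speed up SHAP. Does a large discrepancy show that the model has strong higher-order interactions, or can the truncation itself cause it? More generally, *do the low-order PD functions of a model determine a nearly best low-order approximation of it?*

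For independent features the answer is yes, by the orthogonality of the decomposition of Hoeffding (1948). In that setting, Selbæk and Hammer (2026) show that the predictor built from centred PD plots is the best additive one, and Rahman (2014) computes the cost of using a single random background point. Hegland and Pestov (1999) allow dependence, but bound the error through derivatives of the model rather than through the best achievable error.

A different line of work replaces PD functions by hierarchical orthogonality (Stone, 1994; Hooker, 2007; Ferrere et al., 2026). For trees, Bénard (2025) estimates that decomposition by least squares, with guarantees stated for a joint density bounded above and below. Even under weak dependence, the ratio of such bounds can be exponential in $d$. We know of no dimension-free comparison between a PD-based surrogate and the best one for dependent features.

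We use two ideas from other areas. The population target of our method is a partial sum of the generalized Wick decomposition of MacLeod et al. (2023), who study its algebraic properties. The iteration of functional inequalities along successive differences, with polynomials recentred so that their derivatives have mean zero, was used for Ising models by Götze et al. (2019).

### 1.1 Contribution

We determine the worst-case order of the loss from truncation. We then show that $q$ further passes of `FastPD` remove its dependence on the dimension, both in the population and with a finite background sample. Finally, we locate the coupling strength beyond which no method based on low-order PD functions can do this.

Section 2 sets up the problem. Section 3 analyses truncation and presents `PeelPD`. Section 4 gives the lower bounds. All proofs are in the Appendix.

### 1.2 Notation

Write $[d]=\{1,\dots,d\}$ and $\overline S=[d]\setminus S$. The feature vector $X$ has law $P$ on a product $\mathcal X=\prod_k\mathcal X_k$ of Borel subsets of $\mathbb R$, and $P_S$ is the law of $X_S$. A model is a bounded measurable function $m:\mathcal X\to\mathbb R$. Norms and inner products refer to $L^2(P)$ unless another measure is shown. The order $q\ge1$ is fixed, and $C_q$ denotes constants that depend only on $q$.

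## 2 Motivation: Truncated PD Decompositions

We treat PD functions, components and truncations as linear operators on models:

$$
V_Sm(x)=\mathbb E[m(x_S,X_{\overline S})],\qquad
M_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}V_U,\qquad
T_q=\sum_{|S|\le q}M_S .
$$

Thus $V_Sm$ and $M_Sm$ are the functions $v_S$ and $m_S$ of Liu et al., and $\sum_SM_S=I$.

Let $\mathcal F_q$ be the space of sums of bounded functions of at most $q$ features. An ensemble of trees of depth at most $D$ lies in $\mathcal F_D$. The best achievable error at order $q$ is

$$
e_q(m)=\inf_{g\in\mathcal F_q}\|m-g\| .
$$

**Example 2.1 (Truncation invents a main effect).** Let $d=2N+1$ and let every feature be a uniform sign. The pairs $(X_{2b-1},X_{2b})$ have correlation $\rho$ and are independent of each other and of $X_d$. Consider the ensemble of depth-three trees

$$
m(x)=x_d\sum_{b=1}^N(x_{2b-1}x_{2b}-\rho).
$$

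All PD plots of $m$ vanish, and its best pairwise approximation is zero. Yet its pairwise truncation is

$$
T_2m(x)=-2N\rho\,x_d .
$$

For $\rho=0.3$ and $d=101$, the mean squared error of this surrogate is about $21$ times the variance of the model. Refitting the intercept changes nothing. The calculation is in Appendix A.3.

### 2.1 What Counts as a Good Surrogate?

We write $P\in\mathcal P_d(\beta)$ if $P$ has a density proportional to

$$
\exp\Big(\sum_{i<j}\theta_{ij}(x_i,x_j)\Big)
$$

with respect to some product probability measure $\nu$, and the couplings $J_{ij}=J_{ji}=\sup|\theta_{ij}|$ satisfy

$$
\sum_{j\ne i}J_{ij}\le\beta\qquad\text{for all }i .
$$

Features may be discrete, continuous or mixed, and every pair may be coupled. For $\beta<1$ this is a standard form of Dobrushin's uniqueness condition (Simon, 1979). It does not force $P$ to be close to a product measure. In Example 2.1, $\beta=\operatorname{artanh}\rho$ is fixed, while the total variation distance from $P$ to the product of its marginals tends to one.

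A *PD rule of order $q$* is any map $\mathcal R$ that produces a surrogate from $P$ and $(V_Sm)_{|S|\le q}$. It need not be linear or efficient. Its *approximation factor* $\Lambda(\mathcal R)$ is the smallest constant, possibly infinite, such that

$$
\|m-\mathcal Rm\|\le\Lambda(\mathcal R)\,e_q(m)\qquad\text{for all }P\in\mathcal P_d(\beta)\text{ and all }m .
$$

When this factor is close to one, the reported discrepancy measures the higher-order interaction in the model.

## 3 Construction of Surrogates

**Table 1.** Approximation factors for fixed $q$ and $\beta$ as $d$ grows.

| Method | $0<\beta<1$ | $\beta>1$ |
|---|---|---|
| Truncation | $\Theta(d^{q/2})$ | $\Theta(d^{q/2})$ |
| `PeelPD` | at most $\sqrt{1+C_q\beta^2(1-\beta)^{-q}}$ | $\Omega(\sqrt d)$ |
| Any PD rule | at least $\cosh\beta$ | $\Omega(\sqrt d)$ |

### 3.1 Plain Truncation

**Proposition 3.1 (Instability of truncation).** *For every $\beta>0$ we have $\Lambda(T_q)=\Theta(d^{q/2})$, with constants depending only on $q$ and $\beta$. The lower bound holds already for ensembles of trees of depth $2q$.*

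The individual components are stable. Lemma A.1 shows that $\sum_{|S|\le q}\|M_Sm\|^2\le C\|m\|^2$, with $C$ depending only on $q$ and $\beta$. The trouble arises when they are added. In Example 2.1, each of $2N$ pairwise components equals $-\rho x_d$. These terms are cancelled by third-order components, which the truncation discards.

### 3.2 `PeelPD` Algorithm

Truncation at order $q$ handles the interactions of order exactly $q$ correctly and leaves errors at lower orders. We remove these by truncating the residual at order $q-1$, then the new residual at order $q-2$, and so on. The surrogate $W_qm$ is the sum of everything removed:

$$
W_q=I-(I-T_0)(I-T_1)\cdots(I-T_q). \tag{1}
$$

**Proposition 3.2 (Characterization).** *Let $P$ be arbitrary. Then $W_qm$ is the only $g\in\mathcal F_q$ such that $\mathbb Eg(X)=\mathbb Em(X)$ and, for $1\le|S|\le q$, the difference $V_Sg-V_Sm$ is a sum of bounded functions of proper subsets of $S$. In particular, $W_q$ is a PD rule of order $q$.*

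For $q=1$ we recover the mean prediction plus the centred PD plots. For $q=2$, the surrogate has the same mean and the same centred PD plots as the model, and the same pairwise PD surfaces up to additive functions. Example 2.1 shows that $T_2$ lacks this property.

Our main result is that matching these explanations nearly minimizes the prediction error.

**Proposition 3.3 (Near-optimality of `PeelPD`).** *Let $P\in\mathcal P_d(\beta)$ with $\beta<1$. For every $d$ and every model $m$,*

$$
\|m-W_qm\|^2\le\Big(1+\frac{C_q\,\beta^2}{(1-\beta)^q}\Big)\,e_q(m)^2 .
$$

To estimate $W_qm$, take $q+1$ independent background batches, each consisting of $n$ iid draws from $P$. Let $\hat T_j$ be $T_j$ with $P$ replaced by the empirical distribution of batch $j$. Define $\hat W_q$ by substituting the $\hat T_j$ into (1).

For a tree this can be done leaf by leaf. Let $F_\ell$ be the set of features on the path to leaf $\ell$, and let $c_\ell$ be its value. For $U\subseteq F_\ell$, let $b_{\ell,U}(x)$ indicate that $x$ meets the constraints of the leaf on the features in $U$. Let $\hat p_{\ell,j}(U)$ be the mean of $b_{\ell,U}$ over batch $j$. These are the proportions computed by the augmentation step of `FastPD`.

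The empirical PD function of $b_{\ell,U}$ for a set $G\subseteq U$ is $\hat p_{\ell,j}(U\setminus G)\,b_{\ell,G}$. Its components vanish for sets not contained in $U$. Collecting terms gives

$$
\hat T_jb_{\ell,U}=\sum_{G\subseteq U,\ |G|\le j}\tau\big(|U\setminus G|,\,j-|G|\big)\,\hat p_{\ell,j}(U\setminus G)\,b_{\ell,G},
\qquad
\tau(a,k)=\sum_{i=0}^k(-1)^i\binom ai .
$$

Every residual is therefore a linear combination of the same indicators.

**Algorithm 1** (`PeelPD` for one tree; outputs are summed over an ensemble).

1. Run the `FastPD` augmentation on each batch and store all $\hat p_{\ell,j}(U)$.
2. For each leaf $\ell$, create zero arrays $\lambda$ and $w_\ell$ indexed by the subsets of $F_\ell$, and set $\lambda(F_\ell)\leftarrow c_\ell$. For $j=q,q-1,\dots,0$:
   - For all $G\subseteq F_\ell$ with $|G|\le j$, compute
     $$t(G)=\sum_{G\subseteq U\subseteq F_\ell}\lambda(U)\,\tau(|U\setminus G|,j-|G|)\,\hat p_{\ell,j}(U\setminus G).$$
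   - Then set $\lambda(G)\leftarrow\lambda(G)-t(G)$ and $w_\ell(G)\leftarrow w_\ell(G)+t(G)$ for all these $G$.
3. Return $\hat W_qm=\sum_\ell\sum_{|G|\le q}w_\ell(G)\,b_{\ell,G}$.

#### 3.2.1 Complexity and Sample Size

Let the tree have depth $D$ and at most $F$ distinct features on any path. Step 2 costs $O(3^F)$ per leaf and pass. With $n_b=(q+1)n$ background points and $n_e$ evaluation points, the total cost is

$$
O\big(2^{D+F}(n_b+n_e)+q\,2^D3^F\big).
$$

This is the `FastPD` bound plus a term that does not grow with the data. No density is estimated and no regression is fitted. Although $\mathcal F_q$ has dimension of order $d^q$ even for binary features, the required batch size does not depend on $d$.

**Proposition 3.4 (Finite background samples).** *Let $P\in\mathcal P_d(\beta)$ with $\beta<1$, and fix $m\in\mathcal F_D$. Then $\hat W_qm$ is unbiased for $W_qm$, and for every $n\ge1$,*

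$$
\mathbb E\|m-\hat W_qm\|^2\le\Big(1+\frac{C_q\,\beta^2}{(1-\beta)^q}+\frac{C_D}{n\,(1-\beta)^D}\Big)\,e_q(m)^2 ,
$$

*where $C_D$ depends only on $D$.*

## 4 Limits of PD-Based Surrogates

No other PD rule can improve the order $\beta^2$ or the threshold $1$ in Proposition 3.3.

**Proposition 4.1 (Lower bounds for all PD rules).**

*(i) For $\beta\ge0$ and $d>q$, every PD rule of order $q$ has $\Lambda\ge\cosh\beta$.*

*(ii) Fix $\beta>1$. For all large $d$ there are $P\in\mathcal P_d(\beta)$ and a model $m$, bounded uniformly in $d$, such that*

$$
V_Sm\equiv0\ \text{ for all }|S|\le q,\qquad \|m\|\to1,\qquad e_1(m)=O(d^{-1/2}).
$$

*Consequently, every PD rule of order $q$ has $\Lambda=\Omega(\sqrt d)$.*

In (ii), an additive function explains all but a fraction $O(1/d)$ of the variance, yet every low-order PD function is exactly flat. The features form two clusters, and the model reports which cluster a point belongs to. The average of the features predicts this well, but changing a few features almost never moves a point across the gap.

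## 5 Discussion

With dependent features, the discrepancy between a model and its truncated PD decomposition can come almost entirely from the truncation. For $\beta<1$, `PeelPD` makes the discrepancy comparable to the true approximation error in every dimension. The original components remain the appropriate ones for computing SHAP values.

Some overlap assumption, such as bounded couplings, is necessary. Take two standard Gaussian features with correlation $\rho\in(0,1)$, and put
$$u(x_2)=\mathbb 1\{x_2>\rho t/2\}-P(X_2>\rho t/2).$$
Choose a nonzero step function $f$ supported on $[t,t+1]$ with $\mathbb Ef(X_1)=\mathbb E[f(X_1)u(X_2)]=0$. The model $m=f(x_1)u(x_2)$ has mean zero and vanishing PD plots. As $t\to\infty$, we have $\mathbb E[(u(X_2)-1)^2\mid X_1]\to0$ uniformly on $[t,t+1]$, so $\|m-f\|/\|f\|\to0$. Hence no PD rule of order one has a finite factor for this distribution.

Our constants are large and have not been optimized, and we have not evaluated the method on real data. The case $\beta=1$ remains open. For $\beta>1$ the optimal factor is $\Theta(\sqrt d)$ when $q=1$, while for larger $q$ we only place it between $\sqrt d$ and $d^{q/2}$. The model in Proposition 4.1(ii) has depth growing with $d$, so we do not claim that the threshold is sharp for ensembles of fixed depth.

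## References

- Bénard, C. (2025). Tree ensemble explainability through the Hoeffding functional decomposition and TreeHFD algorithm. arXiv:2510.24815.
- Ellis, R. S. (1985). *Entropy, Large Deviations, and Statistical Mechanics.* Springer.
- Ferrere, B., Bousquet, N., Gamboa, F. and Loubes, J.-M. (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.
- Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.
- Gevaert, A. and Saeys, Y. (2022). PDD-SHAP: fast approximations for Shapley values using functional decomposition. arXiv:2208.12595.
- Götze, F., Sambale, H. and Sinulis, A. (2019). Higher order concentration for functions of weakly dependent random variables. *Electron. J. Probab.* 24.
- Hegland, M. and Pestov, V. (1999). Additive models in high dimensions. arXiv:cs/9912020.
- Hiabu, M., Meyer, J. T. and Wright, M. N. (2023). Unifying local and global model explanations by functional decomposition of low dimensional structures. *AISTATS.*
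- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.* 16.
- Liu, J., Steensgaard, T., Wright, M. N., Pfister, N. and Hiabu, M. (2025). Fast estimation of partial dependence functions using trees. arXiv:2410.13448.
- MacLeod, C., Nitishinskaya, E. and Shlegeris, B. (2023). Generalized Wick decompositions. arXiv:2310.06686.
- Rahman, S. (2014). Approximation errors in truncated dimensional decompositions. *Math. Comp.* 83.
- Selbæk, J. and Hammer, H. L. (2026). Evaluating explanation methods by the predictors they induce. arXiv:2609.20058.
- Simon, B. (1979). A remark on Dobrushin's uniqueness theorem. *Comm. Math. Phys.* 68.
- Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* 22.
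- Wu, L. (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.* 34.

## A Proofs

### A.1 Proof of Proposition 3.2

Define

$$
\Delta_k=I-V_{[d]\setminus\{k\}},\qquad \Delta_S=\prod_{k\in S}\Delta_k,\qquad A_S=V_S\Delta_S .
$$

By Fubini's theorem the $\Delta_k$ commute, and $\Delta_S$ commutes with $V_S$. We use the following fact repeatedly:

$$
\text{if $f$ does not depend on $x_k$ for some $k\in S$, then }\Delta_Sf=M_Sf=0. \tag{2}
$$

For $M_S$, this holds because the terms $U$ and $U\cup\{k\}$ cancel. From (2) we obtain

$$
A_S=\Delta_SM_S,\qquad \Delta_ST_j=A_S\ \text{ if }|S|=j,\qquad \Delta_ST_j=0\ \text{ if }|S|>j. \tag{3}
$$

If $u$ is a function of $x_S$, then $u-\Delta_Su$ is a sum of functions of proper subsets of $S$. Together with (2), this shows that the condition in the proposition is equivalent to $A_Sg=A_Sm$ for all $|S|\le q$.

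*Existence.* Put $f_{q+1}=m$ and $f_j=(I-T_j)f_{j+1}$. Then $W_qm=m-f_0=\sum_{j=0}^qT_jf_{j+1}\in\mathcal F_q$. For $|S|=j\le q$, (3) gives

$$
\Delta_Sf_0=\Delta_Sf_j=(I-V_S)\Delta_Sf_{j+1}.
$$

Applying $V_S$ yields $A_Sf_0=0$. Hence

$$
A_SW_q=A_S\ \text{ for }|S|\le q,\qquad A_SW_q=0\ \text{ for }|S|>q. \tag{4}
$$

*Uniqueness.* Let $g\in\mathcal F_q$ satisfy $A_Sg=0$ for $|S|\le q$. We show that $\Delta_Sg=0$ by downward induction on $|S|$. For $|S|>q$ this is (2). If it holds for all sets larger than $S$, then $\Delta_k\Delta_Sg=0$ for every $k\notin S$. So $\Delta_Sg$ depends only on $x_S$, and $\Delta_Sg=A_Sg=0$. The case $S=\emptyset$ gives $g=0$. ∎

In particular, $W_q$ fixes $\mathcal F_q$.

The proposition also gives the link to MacLeod et al. (2023). Their Wick terms satisfy $\Omega_Sm=V_Sm-\sum_{U\subsetneq S}\Omega_U(V_Sm)$. By induction on $|S|$, $A_U\Omega_S$ equals $A_S$ if $U=S$ and is zero otherwise. Thus $W_q=\sum_{|S|\le q}\Omega_S$. We do not use this identity below.

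### A.2 Two Lemmas

Let $P\in\mathcal P_d(\beta)$, and put $H=\sum_{i<j}\theta_{ij}$, $\kappa=e^{4\beta}$ and $L=2\kappa$. All densities are taken with respect to $\nu$. The conditional density of $X_U$ satisfies

$$
p(x_U\mid x_{\overline U})^{-1}=\int e^{H(y_U,x_{\overline U})-H(x)}\,\nu_U(dy_U).
$$

The exponent is at most $2\beta|U|$ in absolute value. So this conditional density, and therefore the marginal density $p_U$, lies in $[e^{-2\beta|U|},e^{2\beta|U|}]$. Define

$$
r_U(x)=\frac{d(P_U\otimes P_{\overline U})}{dP}(x)=p_U(x_U)\int e^{H(y_U,x_{\overline U})-H(x)}\,\nu_U(dy_U) \tag{5}
$$

and $\mu_U=\big(\bigotimes_{k\in U}P_k\big)\otimes P_{\overline U}$. Both $r_U$ and $d\mu_U/dP$ lie in $[\kappa^{-|U|},\kappa^{|U|}]$.

By Jensen's inequality, $V_U$ and $V_{\overline U}$ have operator norm at most $\kappa^{|U|/2}$. Hence $M_S$ and $\Delta_S$ have norm at most $L^{|S|}$. All our operators, identities and inequalities therefore extend to $L^2(P)$ by continuity.

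Let $\mathbf M_sf=(M_Sf)_{|S|=s}$, with $\|\mathbf M_sf\|^2=\sum_{|S|=s}\|M_Sf\|^2$.

**Lemma A.1 (Almost orthogonality).**

*(i) For every $\beta$ and $s$, we have $\|\mathbf M_s\|^2\le L^{3s}$.*

*(ii) If $\beta\le1$ and $s\le q<t$, then $\|\mathbf M_t\mathbf M_s^*\|^2\le C_q^{\,t}\,\beta^{t-q+1}/(t-q)!$.*

*Proof.* Put $a(S,S')=\|M_{S'}M_S^*\|$, which is symmetric in its arguments, and $J_j(S)=\sum_{i\in S}J_{ij}$. We first show that

$$
a(S,S')\le L^{|S|+|S'|}\prod_{j\in S'\setminus S}2J_j(S). \tag{6}
$$

Fix $U\subseteq S$. The adjoint of $V_U$ is $V_U^*h=r_U\,\mathbb E[h\mid X_U]$. Since $H$ is pairwise, the exponent in (5) has the form

$$
\eta_0(x_U,y_U)+\sum_{j\notin U}\eta_j(x_j,x_U,y_U),
$$

where $|\eta_j|\le2J_j(U)$ and $|\eta_0|+\sum_j|\eta_j|\le2\beta|U|$.

Define $\tilde r_U$ by replacing the factor $e^{\eta_j}$ in (5) with $e^{\eta_j}-1$ for each $j\in S'\setminus S$. Expanding the product shows that $(r_U-\tilde r_U)\,\mathbb E[h\mid X_U]$ is a sum of functions, each of which omits some $x_j$ with $j\in S'\setminus S$. By (2),

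$$
M_{S'}V_U^*h=M_{S'}\big(\tilde r_U\,\mathbb E[h\mid X_U]\big).
$$

Since $|e^\eta-1|\le|\eta|e^{|\eta|}$, we have $|\tilde r_U|\le\kappa^{|U|}\prod_{j\in S'\setminus S}2J_j(S)$. Summing over $U\subseteq S$ and using $1+\kappa\le L$ proves (6).

Now fix $S$ of size $s$, and note that $\sum_{j\notin S}J_j(S)\le\beta s$. For any $t$ and $i$, (6) gives

$$
\sum_{S':\ |S'|=t,\ |S'\setminus S|=i}a(S,S')\le L^{s+t}\binom s{t-i}\frac{(2\beta s)^i}{i!}. \tag{7}
$$

By the Schur test, $\|\mathbf M_t\mathbf M_s^*\|^2$ is at most the largest row sum times the largest column sum of the matrix $(a(S,S'))_{|S|=s,\,|S'|=t}$.

(i) For $t=s$, (7) bounds both sums by $L^{2s}2^se^{2\beta s}\le L^{3s}$. The claim follows from $\|\mathbf M_s\|^2=\|\mathbf M_s\mathbf M_s^*\|$.

(ii) Here $L\le2e^4$. For fixed $S$, only $t-q\le i\le t$ occurs in (7). The sum over $S'$ is therefore at most

$$
L^{2t}\,2^q(2q)^t\,\frac{\beta^{t-q}}{(t-q)!}.
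$$

For fixed $S'$, apply (7) with the roles exchanged. The sets $S\not\subseteq S'$ have $i\ge1$ and contribute at most $L^{2t}2^te^{2t}\beta$. There are at most $2^t$ sets $S\subseteq S'$, and by (6) each contributes at most $L^{2t}(2\beta)^{t-s}\le L^{2t}2^t\beta$. Multiplying the row and column bounds proves the claim. ∎

Next define

$$
\mathcal E_j(f)=\sum_{|S|=j}\|\Delta_Sf\|_{\mu_S}^2,\qquad
\alpha_j(f)=\sum_{|S|=j}\|A_Sf\|_{\mu_S}^2 .
$$

Since $A_S=\Delta_SM_S$ and $d\mu_S/dP\le L^{|S|}$,

$$
\alpha_j(f)\le L^{3j}\|\mathbf M_jf\|^2. \tag{8}
$$

**Lemma A.2 (Iterated Poincaré inequality).** *Let $\beta<1$ and $\gamma=\kappa/(1-\beta)$. Then*

$$
\mathcal E_j(f)-\alpha_j(f)=\sum_{|S|=j}\|\Delta_Sf-A_Sf\|_{\mu_S}^2\le\gamma(j+1)\,\mathcal E_{j+1}(f), \tag{9}
$$

*and*

$$
\|W_qf\|^2\le\sum_{j\le q}\gamma^jj!\,\alpha_j(f),\qquad
\|f-W_qf\|^2\le\sum_{j>q}\gamma^jj!\,\alpha_j(f). \tag{10}
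$$

*Proof.* Let $G_ku=\mathbb E[u\mid X_{[d]\setminus\{k\}}]$. We start from the known inequality (Wu, 2006)

$$
(1-\beta)\operatorname{Var}(u)\le\sum_k\|u-G_ku\|^2, \tag{11}
$$

and recall its short proof.

Let $\delta_j(u)$ be the largest change in a bounded $u$ caused by changing $x_j$ alone. Changing $x_j$ tilts the conditional law of $X_k$ by a factor $e^g$, where $g$ has oscillation at most $4J_{jk}$. Along the tilts $e^{zg}$ with $0\le z\le1$, the derivative of the mean of $u$ is its covariance with $g$. This is at most $\frac14\delta_k(u)\cdot4J_{jk}$ in absolute value. Hence $\delta_j(G_ku)\le\delta_j(u)+J_{jk}\delta_k(u)$ for $j\ne k$, while $\delta_k(G_ku)=0$.

It follows that $G=d^{-1}\sum_kG_k$ contracts $\sum_j\delta_j$ by the factor $\lambda=1-(1-\beta)/d$. The operator $G$ is self-adjoint and positive semidefinite. For centred $u$ of norm one, we therefore have $\langle u,Gu\rangle^i\le\langle u,G^iu\rangle=O(\lambda^i)$ as $i\to\infty$. So $\langle u,Gu\rangle\le\lambda$, which is (11).

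Conditional expectation is an orthogonal projection, so
$$\|u-G_ku\|^2\le\|\Delta_ku\|^2\le\kappa\|\Delta_ku\|_{\mu_{\{k\}}}^2.$$
Fix $x_S$ and apply (11) to $u=\Delta_Sf(x_S,\cdot)$, whose mean is $A_Sf(x_S)$. Only $k\notin S$ contribute. Integrating $x_S$ against $\bigotimes_{k\in S}P_k$ gives

$$
\|\Delta_Sf\|_{\mu_S}^2-\|A_Sf\|_{\mu_S}^2=\|\Delta_Sf-A_Sf\|_{\mu_S}^2\le\gamma\sum_{k\notin S}\|\Delta_{S\cup\{k\}}f\|_{\mu_{S\cup\{k\}}}^2 .
$$

Summing over $|S|=j$ proves (9). Iterating from $\mathcal E_0(f)=\|f\|^2$ yields $\|f\|^2\le\sum_{j=0}^d\gamma^jj!\,\alpha_j(f)$. Applying this to $W_qf$ and $f-W_qf$, and using (4), gives (10). ∎

### A.3 Proof of Proposition 3.1

*Upper bound.* By Cauchy–Schwarz and Lemma A.1(i),

$$
\|T_q\|^2\le\Big(\sum_{s\le q}\binom ds\Big)\sum_{s\le q}L^{3s}=O(d^q).
$$

By (2), $T_q$ fixes $\mathcal F_q$. Hence $\|m-T_qm\|\le(1+\|T_q\|)\,e_q(m)$.

*Lower bound.* Write $q=s+k$ with $k\ge1$, and let $N=\lfloor(d-s)/2\rfloor\ge k$. Take $\nu$ uniform on $\{-1,1\}^d$, with $\theta_{2b-1,2b}=\beta x_{2b-1}x_{2b}$ for $b\le N$ and no other couplings. Each pair has correlation $\rho=\tanh\beta$. Let $y_b=x_{2b-1}x_{2b}-\rho$, let $\chi$ be a product of $s$ unpaired features, and set

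$$
m=\chi\sum_{B\subseteq[N],\ |B|=k}\ \prod_{b\in B}y_b .
$$

Each summand is a tree of depth $s+2k\le2q$. It involves $s+2k>q$ features, and its conditional mean is zero when any one of them is left unobserved. So $m\perp\mathcal F_q$. The summands are mutually orthogonal, and hence

$$
e_q(m)^2=\|m\|^2=\binom Nk(1-\rho^2)^k .
$$

The function $y_b$ has intercept $0$, and both of its first-order components equal the constant $-\rho$. The only nonzero component of $\chi$ is $\chi$ itself. Components of a product over independent blocks are products of components. Each summand therefore has exactly $2^k$ nonzero components of order at most $q$, all equal to $(-\rho)^k\chi$. Thus $T_qm=\binom Nk(-2\rho)^k\chi$, and

$$
\frac{\|m-T_qm\|^2}{e_q(m)^2}=1+\binom Nk\Big(\frac{4\rho^2}{1-\rho^2}\Big)^k .
$$

Taking $k=q$ proves the lower bound. Taking $s=k=1$ gives Example 2.1. ∎

### A.4 Proof of Proposition 3.3

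Let $f$ be $m$ minus its orthogonal projection onto the closure of $\mathcal F_q$. Then $\|f\|=e_q(m)$ and $f\perp\mathcal F_q$. The operator $W_q$ fixes this closure and maps into it, so

$$
\|m-W_qm\|^2=\|f-W_qf\|^2=\|f\|^2+\|W_qf\|^2 .
$$

By (8) and (10), $\|W_qf\|^2\le C_q(1-\beta)^{-q}\sum_{s\le q}\|\mathbf M_sf\|^2$. It remains to prove

$$
\|\mathbf M_sf\|^2\le C_q\,\beta^2\|f\|^2\qquad\text{for }s\le q. \tag{12}
$$

Suppose first that $\beta\le1/2$, so that $\gamma$ and $L$ are bounded by absolute constants. Let $h$ be a unit vector and put $\psi=\mathbf M_s^*h$. Since $f\perp W_q\psi$,

$$
|\langle\mathbf M_sf,h\rangle|=|\langle f,\psi-W_q\psi\rangle|\le\|f\|\,\|\psi-W_q\psi\| .
$$

Combine (8), (10), Lemma A.1(ii) and the bound $t!/(t-q)!\le q!\,2^t$. For some $K\ge1$ depending only on $q$, we obtain

$$
\|\psi-W_q\psi\|^2\le\sum_{t>q}(\gamma L^3)^t\,t!\,\|\mathbf M_t\mathbf M_s^*\|^2\le\sum_{t>q}K^t\beta^{t-q+1}.
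$$

If $\beta\le1/(2K)$, the last sum is at most $2K^{q+1}\beta^2$, which proves (12). For all $\beta\in(1/(2K),1)$, (12) follows directly from Lemma A.1(i), because $1\le4K^2\beta^2$. ∎

### A.5 Proof of Proposition 3.4

Each $\hat T_j$ is linear and unbiased for $T_j$, and the batches are independent. Hence $\mathbb E\hat W_qm=W_qm$, and

$$
\mathbb E\|m-\hat W_qm\|^2=\|m-W_qm\|^2+\mathbb E\|W_qm-\hat W_qm\|^2 .
$$

Proposition 3.3 bounds the first term.

For the second, put $\hat f_{q+1}=m$, $\hat f_j=(I-\hat T_j)\hat f_{j+1}$ and $f=\hat f_0=m-\hat W_qm$. Since $\hat W_qm\in\mathcal F_q$,

$$
W_qm-\hat W_qm=W_qf,\qquad \mathcal E_{q+1}(f)=\mathcal E_{q+1}(m).
$$

Fix $|S|=j\le q$, and let $\hat V_S$ be the empirical PD operator of batch $j$. As in (3), $\Delta_S\hat T_j=\hat V_S\Delta_S$, and $\Delta_S\hat T_i=0$ for $i<j$. With $u=\Delta_S\hat f_{j+1}$, this gives

$$
\Delta_Sf=u-\hat V_Su,\qquad A_Sf=V_Su-\hat V_Su,\qquad \Delta_Sf-A_Sf=u-V_Su .
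$$

The function $u$ is independent of batch $j$. The variance formula for a sample mean, applied conditionally on $u$, gives

$$
\mathbb E\|A_Sf\|_{\mu_S}^2=\frac1n\,\mathbb E\|\Delta_Sf-A_Sf\|_{\mu_S}^2 .
$$

Summing over $S$ and using (9), we get

$$
\mathbb E\alpha_j(f)\le\frac{\gamma(j+1)}n\,\mathbb E\mathcal E_{j+1}(f),\qquad
\mathbb E\mathcal E_j(f)\le2\gamma(j+1)\,\mathbb E\mathcal E_{j+1}(f).
$$

Iterating shows that $\gamma^jj!\,\mathbb E\alpha_j(f)\le n^{-1}2^{q-j}\gamma^{q+1}(q+1)!\,\mathcal E_{q+1}(m)$. By (10),

$$
\mathbb E\|W_qf\|^2\le\frac{2^{q+1}}n\,\gamma^{q+1}(q+1)!\,\mathcal E_{q+1}(m).
$$

If $D\le q$, the right side is zero. Otherwise, iterate (9) until $\mathcal E_{D+1}(m)=0$ is reached. For $t>q$ the operator $\mathbf M_t$ vanishes on $\mathcal F_q$, so $\|\mathbf M_tm\|^2\le L^{3t}e_q(m)^2$ by Lemma A.1(i). With (8), this yields

$$
\gamma^{q+1}(q+1)!\,\mathcal E_{q+1}(m)\le\sum_{t=q+1}^D\gamma^tt!\,\alpha_t(m)\le\sum_{t=q+1}^D(\gamma L^6)^t\,t!\;e_q(m)^2 .
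$$

The claim follows from $q<D$, $L\le2e^4$ and $\gamma\le e^4/(1-\beta)$. ∎

### A.6 Proof of Proposition 4.1

A rule with a finite factor returns zero for the zero model. It then also returns zero for every $m$ whose PD functions of order at most $q$ vanish. Any such $m$ shows that $\Lambda\ge\|m\|/e_q(m)$.

**(i)** Let the first feature take four values, encoding two signs $(a,z)$, and let the other features be signs. Take $\nu$ uniform, with the single coupling $\theta_{12}=\beta ax_2$. Set

$$
m=z\,a\,x_2\,x_3\cdots x_{q+1}.
$$

Let $|S|\le q$. If $S$ omits one of the features $1,3,\dots,q+1$, then $V_Sm$ averages over an independent uniform sign and vanishes. Otherwise $S$ consists of exactly these features, and $V_Sm=0$ because $\mathbb EX_2=0$.

With $\rho=\tanh\beta$, the function $g=\rho z\,x_3\cdots x_{q+1}$ lies in $\mathcal F_q$ and satisfies $\|m-g\|^2=1-\rho^2$. Since $\|m\|=1$, we get $\Lambda\ge\cosh\beta$.

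**(ii)** Use the Curie–Weiss law: $\nu$ is uniform on $\{-1,1\}^d$ and $\theta_{ij}=\beta x_ix_j/d$. Let $N(x)$ count the coordinates equal to $1$, and let $\bar x=2N(x)/d-1$. A point with $N(x)=k$ has probability

$$
\omega(k)=Z^{-1}\exp\big(\beta(2k-d)^2/(2d)\big),
$$

and $N(X)$ has law $\pi(k)=\binom dk\omega(k)$.

Let $u_*\in(0,1)$ solve $\operatorname{artanh}u=\beta u$. We use the classical estimate

$$
\mathbb E\big(|\bar X|-u_*\big)^2=O(1/d) \tag{13}
$$

(see Ellis, 1985, for this model). To verify it, write $u=2k/d-1$, and let $\Psi$ satisfy $\Psi'(u)=\beta u-\operatorname{artanh}u$. By Stirling's formula, $\pi(k)$ is proportional to $e^{d\Psi(u)}$ up to bounded factors on compact subsets of $(-1,1)$, and up to polynomial factors everywhere. The only maximizers of $\Psi$ are $\pm u_*$, and $\Psi''(\pm u_*)<0$. Comparison with Gaussian sums near these two points gives (13).

We now construct a step between the two clusters that low-order PD functions cannot detect.

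*Step 1: a common recurrence.* Let $|S|=j\le q$ and $0\le s<j$. Let $N_{\overline S}$ count the ones in $X_{\overline S}$. For $q\le k\le d-q$,

$$
\Gamma_{j,s}(k):=\frac{P(N_{\overline S}=k-s)}{\pi(k)}
=\frac{(k)_s\,(d-k)_{j-s}}{(d)_j}\sum_{l=0}^j\binom jl\frac{\omega(k+l-s)}{\omega(k)},
$$

where $(\cdot)_s$ is the falling factorial. As a function of $k$, the ratio $\omega(k+i)/\omega(k)$ is a constant multiple of $e^{4\beta ik/d}$. So $\Gamma_{j,s}$ is a linear combination of the sequences $k^ae^{4\beta ik/d}$ with $0\le a\le q$ and $|i|\le q$.

Put $K=(q+1)(2q+1)$ and define $\lambda_0,\dots,\lambda_K$ by

$$
\sum_{l=0}^K\lambda_lz^l=\prod_{i=-q}^q\big(z-e^{4\beta i/d}\big)^{q+1}.
$$

All these sequences satisfy the linear recurrence with this characteristic polynomial. Hence, for $k_0=\lfloor(1+u_*/2)d/2\rfloor$ and large $d$,

$$
\sum_{l=0}^K\lambda_l\,\Gamma_{j,s}(k_0+l)=0. \tag{14}
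$$

*Step 2: a bounded step.* Let $c_l=\lambda_l\pi(k_0)/\pi(k_0+l)$ and $\sigma=\sum_lc_l$. For $k_0\le k\le k_0+K$,

$$
\frac{\pi(k)}{\pi(k+1)}=\frac{k+1}{d-k}\,e^{-2\beta(2k+1-d)/d}\longrightarrow\zeta:=e^{2\operatorname{artanh}(u_*/2)-\beta u_*}.
$$

Here $\zeta<1$, because $\operatorname{artanh}u<\beta u$ on $(0,u_*)$. The characteristic polynomial tends to $(z-1)^K$. So the $c_l$ are bounded, and $\sigma\to(\zeta-1)^K\ne0$. The function

$$
\varphi(k)=\sigma^{-1}\sum_{l:\ k_0+l<k}c_l
$$

is therefore bounded uniformly in $d$. It equals $0$ for $k\le k_0$ and $1$ for $k>k_0+K$.

*Step 3: the PD functions vanish.* Let $f(x)=\varphi(N(x))$. If $x_S$ contains $s$ ones, then $V_Sf(x)=\mathbb E\varphi(N_{\overline S}+s)$. By (14), increasing $s$ by one changes this value by

$$
\sigma^{-1}\sum_lc_l\,P(N_{\overline S}=k_0+l-s)=\frac{\pi(k_0)}\sigma\sum_l\lambda_l\,\Gamma_{j,s}(k_0+l)=0 .
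$$

So $V_Sf$ is constant for every $|S|\le q$. Define $m(x)=f(x)-f(-x)$. Since $X$ and $-X$ have the same law, $V_Sm(x)=V_Sf(x)-V_Sf(-x)=0$.

*Step 4: the model is almost additive.* For large $d$, the model is uniformly bounded and equals $\operatorname{sign}(\bar x)$ whenever $|\bar x|\ge3u_*/4$. Hence, for all $x$,

$$
|m(x)-\bar x/u_*|\le C\,\big||\bar x|-u_*\big|,
$$

with $C$ independent of $d$. The function $\bar x/u_*$ is additive. By (13), $e_q(m)\le e_1(m)=O(d^{-1/2})$ and $\|m\|\to1$. ∎
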